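# A Sharp Threshold for Sign Identification in the Smoothing Proximal Gradient Algorithm with Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing proximal gradient algorithm with extrapolation (SPGE) of Zhang, Yang, Li and Zhang for the capped-$l_1$ relaxation of the $l_0$ regularization problem. Each iteration uses a convex model selected by the signs of the large coordinates, and inertia can carry a coordinate through zero. We ask how many times the model can change. Let $\sigma\in(0,1)$ be the decay exponent of the smoothing parameter. If $\sigma<2/3$, the signs and the support become constant after finitely many iterations, for every level bounded Lipschitz convex loss and every admissible extrapolation. No restart or safeguard is needed. If $\sigma>2/3$, the model changes $O(N^{3\sigma/2-1})$ times in $N$ iterations, and this exponent cannot be lowered. We also give a vanishing margin on the extrapolation that restores finite identification, and we show that polyhedral losses need no margin for any $\sigma$.

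## 1. Introduction

We consider the problem
$$\min_{x\in\mathcal X}\ \mathcal F(x):=f(x)+\lambda\Phi(x),\qquad \Phi(x)=\sum_{i=1}^n\min\{1,|x_i|/v\}.\tag{1.1}$$
Here $f:\mathbb R^n\to[0,\infty)$ is convex and possibly nonsmooth, $\lambda,v>0$, and $\mathcal X=\{x:l\le x\le u\}$ with $l\le0\le u$. Infinite bounds are allowed. Bian and Chen [2] introduced (1.1) as an exact continuous relaxation of
$$\min_{x\in\mathcal X}\ f(x)+\lambda\|x\|_0.\tag{1.2}$$

Their smoothing proximal gradient (SPG) algorithm records, in a pattern $d^k$, whether each $x_i^k$ lies in $(-v,v)$, $[v,\infty)$ or $(-\infty,-v]$. It then takes a proximal gradient step on the convex model of (1.1) belonging to $d^k$. The loss is smoothed at a level $\mu_k$, which a descent test either keeps or resets to $\mu_0k^{-\sigma}$. In SPG a coordinate that has entered $(-v,v)$ never leaves it.

Extrapolation, as in FISTA [3], destroys this property, and the literature on nonconvex penalties usually restrains it. Wen, Chen and Pong [4] keep the coefficients bounded away from one. Wang, Zeng and Wang [5] prove sign stability for an extrapolated reweighted $l_1$ method. For (1.2), Wu, Bian and Xue [6] allow coefficients up to $\sqrt{\mu_k/\mu_{k-1}}$, but recompute the step with at most half of that value whenever the support changes. Recent accelerated ADMM schemes for capped-$l_1$ models use safeguards or restarts [7, 8].

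The SPGE algorithm of Zhang, Yang, Li and Zhang [1] has no safeguard. It applies the SPG step at $y^k=x^k+\beta_{k-1}(x^k-x^{k-1})$ and admits every coefficient with
$$r_k:=\beta_{k-1}\sqrt{\mu_{k-1}/\mu_k}\in[0,1).$$
The analysis in [1] requires in addition $r_k^2\le1-a\mu_k/\mu_{k-1}$ with a fixed $a>0$, so FISTA-type coefficients are used there with restarts. The support of $x^{k+1}$ is shown to lie in the union of the two preceding supports. This still allows a coordinate to pass through zero again and again, which suggests the following question.

*How large can $J(N):=\#\{k<N:d^{k+1}\ne d^k\}$ be over the whole range of extrapolation that SPGE admits?*

To cover vanishing margins as well, suppose that
$$0\le r_k\le1-ak^{-s}\quad\text{for all large }k,\tag{1.3}$$
where $a>0$ and $s\in[0,\infty]$. The case $s=\infty$ means only $r_k\le1$. Put
$$\Gamma:=\min\{s,\sigma\}+\frac\sigma2-1.$$
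We prove the following.

1. $J(N)$ is $O(1)$, $O(\log N)$ or $O(N^\Gamma)$ according as $\Gamma<0$, $\Gamma=0$ or $\Gamma>0$ (Theorem 3.7). Thus no margin is needed when $\sigma<2/3$, and the margin $ak^{-1/2}$ suffices for every $\sigma$.
2. If $J$ is bounded, the signs of $x^k$ are eventually constant and all accumulation points are lifted stationary (Theorem 3.8).
3. For polyhedral losses, such as the $l_1$ loss, $J$ is bounded for every $\sigma$ without any margin. The objective values then converge at the rate $O(k^{-q})$ for every $q<\sigma$ (Theorem 3.9).
4. For $\sigma>2/3$ and no margin, the exponent $3\sigma/2-1$ cannot be lowered, even when $n=1$. With the schedule $\mu_k=\mu_0k^{-\sigma}$, every positive exponent $\Gamma$ is sharp (Theorem 4.3).

The value $2/3$ comes from comparing two quantities. For $\sigma\ge1/2$, the energy that remains to be dissipated after iteration $k$ is $O(k^{\sigma-1})$. A passage of a coordinate through $(-v,v)$ dissipates at least a multiple of $k^{-\sigma/2}$.

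Two ingredients are borrowed. Evaluating the gradient at the extrapolated point dissipates energy even when the coefficient equals one; Chen, Shi and Yuan [9] use this for convex problems with a fixed stepsize. The mixed term $\langle x,\dot x\rangle$ comes from the virial identity of mechanics and is standard in the analysis of inertial methods [10]. We do not use the convergence theorems of [1].

Section 2 collects the preliminaries. Section 3 states the algorithm and proves the upper bounds. Section 4 gives the example showing sharpness, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm and $N_{\mathcal X}(x)$ is the normal cone. The letters $c,C$ denote positive constants that do not depend on the iteration index and may change from line to line.

## 2. Preliminaries

Let $\theta_1(t)=0$, $\theta_2(t)=t/v-1$ and $\theta_3(t)=-t/v-1$. For $d\in\{1,2,3\}^n$ define the convex functions
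$$\Phi^d(x)=\sum_{i=1}^n\big(|x_i|/v-\theta_{d_i}(x_i)\big),\qquad\mathcal F^d=f+\lambda\Phi^d.$$
We have $\mathcal F^d\ge\mathcal F$, with equality on the cell
$$P_d=\{x:\ |x_i|\le v\text{ if }d_i=1,\ \ x_i\ge v\text{ if }d_i=2,\ \ x_i\le-v\text{ if }d_i=3\}.$$
The *pattern* $d(x)$ has entries $1$, $2$ or $3$ according as $|x_i|<v$, $x_i\ge v$ or $x_i\le-v$.

The following assumptions are in force throughout.

**Assumption 1.** $f$ is $L_f$-Lipschitz on $\mathbb R^n$, and $\delta:=\lambda/v-L_f>0$.

**Assumption 2.** $f$ is level bounded on $\mathcal X$.

By Assumption 2, the minimum $m_d:=\min_{\mathcal X}\mathcal F^d$ is attained on a compact convex set $\Omega_d$.

**Definition 2.1** ([2]). A point $x\in\mathcal X$ is a *lifted stationary point* of (1.1) if, for some $d$, we have $x\in P_d$ and $0\in\partial\mathcal F^d(x)+N_{\mathcal X}(x)$. Equivalently, $x\in\Omega_d\cap P_d$ for some $d$.

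The next lemma is Hoffman's error bound [11], applied to the linear inequalities that describe $\Omega_d$.

**Lemma 2.2.** *Suppose that $f$ is polyhedral, that is, a maximum of finitely many affine functions. Then each $\Omega_d$ is a polytope, and there is $\rho>0$ such that $\mathcal F^d(x)-m_d\ge2\rho\operatorname{dist}(x,\Omega_d)$ for all $d$ and all $x\in\mathcal X$.*

## 3. The SPGE algorithm and its identification analysis

**Definition 3.1.** A *smoothing function* of $f$ is a function $\tilde f:\mathbb R^n\times[0,\bar\mu]\to\mathbb R$ with $\tilde f(\cdot,0)=f$ such that, for some $\tilde L,\kappa>0$:

(i) for $\mu>0$, $\tilde f(\cdot,\mu)$ is convex and has an $\tilde L\mu^{-1}$-Lipschitz gradient;

(ii) $|\tilde f(x,\mu)-\tilde f(x,\mu')|\le\kappa|\mu-\mu'|$ for all $x,\mu,\mu'$.

These conditions come from [1, 2]. We impose them on $\mathbb R^n$ because $y^k$ may leave $\mathcal X$. They hold for the Moreau envelope and for the Huber smoothing of the $l_1$ loss.

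For a unit vector $z$ and $\tau>0$, convexity gives $\tau\langle\nabla\tilde f(x,\mu),z\rangle\le\tau L_f+2\kappa\mu$. Letting $\tau\to\infty$ shows that $\|\nabla\tilde f(x,\mu)\|\le L_f$.

Along a run of the algorithm we write
$$h_k=\mu_k/L,\qquad t_k=\sqrt{h_k},\qquad w^k=\frac{x^k-x^{k-1}}{t_{k-1}},\qquad K_k=\tfrac12\|w^k\|^2,$$
$$U_k=\tilde f(x^k,\mu_{k-1})+\lambda\Phi(x^k)+\kappa\mu_{k-1},\qquad E_k=U_k+K_k,\qquad H_k=U_k+\tfrac12(1+r_k^2)K_k.$$

> **Algorithm 1 (SPGE).** Take $\sigma\in(0,1)$, $\alpha>0$, $L>\tilde L$, $x^{-1}=x^0\in\mathcal X$, $\mu_{-1}=\mu_0\in(0,\bar\mu]$ and $r_0=0$. For $k=0,1,\dots$:
>
> **Step 1.** Set $d^k=d(x^k)$ and $y^k=x^k+r_k\sqrt{\mu_k/\mu_{k-1}}\,(x^k-x^{k-1})$.
>
> **Step 2.** Compute
> $$x^{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle\nabla\tilde f(y^k,\mu_k),x\rangle+\frac1{2h_k}\|x-y^k\|^2+\lambda\Phi^{d^k}(x)\Big\}.$$
>
> **Step 3.** Choose $r_{k+1}\in[0,1]$. If $H_{k+1}\le H_k-\alpha\mu_k^2$, set $\mu_{k+1}=\mu_k$. Otherwise set $\mu_{k+1}=\mu_0(k+1)^{-\sigma}$.

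**Remark 1.** This is the algorithm of [1] written in terms of $r_k$, with the endpoint $r_k=1$ added. In this section we use only that, for each $k$, either $\mu_{k+1}=\mu_0(k+1)^{-\sigma}$, or $\mu_{k+1}=\mu_k$ and the test holds. The results therefore also cover the *prescribed schedule*, which resets $\mu_{k+1}$ at every iteration.

**Remark 2.** If the rule for $r_{k+1}$ involves $\mu_{k+1}$, the test is evaluated with $\mu_{k+1}=\mu_k$. An example is the s-FISTA rule used in [1], where $\vartheta_k(\vartheta_k-1)=\vartheta_{k-1}^2\mu_{k-1}/\mu_k$ and $\beta_{k-1}=(\vartheta_{k-1}-1)/\vartheta_k$. It gives $r_k^2=(1-\vartheta_{k-1}^{-1})^2(1-\vartheta_k^{-1})<1$, so it is covered with or without restarts.

The sequence $\mu_k$ is nonincreasing, and $\mu_k\ge\mu_0k^{-\sigma}$ for $k\ge1$. With the proximal residual $G^k=(y^k-x^{k+1})/h_k$, the iteration reads
$$w^{k+1}=r_kw^k-t_kG^k,\qquad x^{k+1}=x^k+t_kw^{k+1}.\tag{3.1}$$

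**Lemma 3.2.** *Let $\eta=\frac12(1-\tilde L/L)$. For every $k$ the following hold.*

(i) *$E_{k+1}\le H_k\le E_k$, and*
$$E_k-E_{k+1}\ge(1-r_k^2)K_k+\eta h_k\|G^k\|^2.\tag{3.2}$$

(ii) *For all $z\in\mathcal X$,*
$$\max\{U_{k+1},\mathcal F^{d^k}(x^{k+1})\}\le\mathcal F^{d^k}(z)+\langle G^k,x^{k+1}-z\rangle+\tfrac12h_k\|G^k\|^2+2\kappa\mu_k.\tag{3.3}$$

(iii) *If $|x_i^k|<v$ and $x_i^{k+1}\ne0$, then $\operatorname{sign}(x_i^{k+1})\,G_i^k\ge\delta$.*

*Proof.* Put $g=\tilde f(\cdot,\mu_k)+\lambda\Phi^{d^k}+\kappa\mu_k$. Strong convexity of the subproblem, the descent lemma and convexity of $\tilde f(\cdot,\mu_k)$ give, for $z\in\mathcal X$,
$$g(x^{k+1})\le g(z)+\frac{\|z-y^k\|^2-\|z-x^{k+1}\|^2}{2h_k}-\eta h_k\|G^k\|^2.$$
By Definition 3.1(ii), we have $g(x^k)\le U_k$ and $\mathcal F^{d^k}\le g\le\mathcal F^{d^k}+2\kappa\mu_k$. Also $U_{k+1}\le g(x^{k+1})$.

Taking $z=x^k$ gives $E_{k+1}\le U_k+r_k^2K_k-\eta h_k\|G^k\|^2$, which implies (i). Substituting $y^k=x^{k+1}+h_kG^k$ gives (ii). Part (iii) follows from
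$$G^k\in\nabla\tilde f(y^k,\mu_k)+\lambda\partial\Phi^{d^k}(x^{k+1})+N_{\mathcal X}(x^{k+1}),$$
because the $i$th entry of a normal vector is zero or has the sign of $x_i^{k+1}$. ∎

Since $0\le\mathcal F(x^k)\le U_k\le E_k\le E_0$, the sequences $x^k$ and $w^k$ are bounded. By (3.1), so is $h_kG^k$. Define
$$\zeta=\max\{m_d:\ d^k=d\text{ for infinitely many }k\},\qquad e_k=E_k-\zeta.$$
For $j\ge k$ we have $E_k\ge E_j\ge\mathcal F(x^j)\ge m_{d^j}$. Hence $e_k$ is nonnegative and nonincreasing.

**Corollary 3.3.** *We have $\mu_{2N}\le C\max\{N^{-\sigma},\sqrt{e_N/N}\}$. In particular, $\mu_k=O(k^{-\min\{\sigma,1/2\}})$ and $\|x^{k+1}-x^k\|\le Ct_k\to0$.*

*Proof.* If a reset occurs at some $k\in[N,2N)$, then $\mu_{2N}\le\mu_0N^{-\sigma}$. Otherwise
$$\alpha N\mu_{2N}^2\le H_N-H_{2N}\le E_N-E_{2N+1}\le e_N.\qquad∎$$

When $r_k$ is close to one, (3.2) says almost nothing about $K_k$. The next lemma controls its average.

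**Lemma 3.4.** *Let $\varepsilon_N=(N\mu_{2N})^{-1}$, so that $\varepsilon_N=O(N^{\sigma-1})$. Then*
$$\frac1N\sum_{k=N}^{2N-1}\big(K_{k+1}+\|G^k\|\big)\le C\big(\varepsilon_N+\sqrt{\varepsilon_Ne_N}\big).$$

*Proof.* Let $V_k=\langle x^k,w^k\rangle$. By (3.1),
$$2K_{k+1}=\frac{V_{k+1}-V_k}{t_k}+\frac{(1-r_k)V_k}{t_k}+\langle x^k,G^k\rangle.$$
We sum over $N\le k<2N$. Since $V_k$ is bounded and $1/t_k$ is nondecreasing, summation by parts bounds the sum of the first terms by $C/t_{2N}\le CN\varepsilon_N$.

Next, $|V_k|\le C\sqrt{K_k}$ and $(1-r_k)^2\le1-r_k^2$. The Cauchy–Schwarz inequality and (3.2) therefore give
$$\sum_{k=N}^{2N-1}\Big(\frac{(1-r_k)|V_k|}{t_k}+\|G^k\|\Big)\le\frac{C\sqrt{Ne_N}}{t_{2N}}\le CN\sqrt{\varepsilon_Ne_N}.$$
As $x^k$ is bounded, the lemma follows. ∎

**Theorem 3.5.** *If $\sigma\le1/2$, then $e_k=O(k^{-\sigma})$. If $\sigma\ge1/2$, then $e_k\le C/(k\mu_k)=O(k^{\sigma-1})$.*

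*Proof.* For large $k$ we have $m_{d^k}\le\zeta$. Taking $z\in\Omega_{d^k}$ in (3.3) gives
$$e_{k+1}\le K_{k+1}+C(\|G^k\|+\mu_k).$$
Average this over $[N,2N)$ and apply Lemma 3.4 and Young's inequality. For large $N$,
$$e_{2N}\le\tfrac14e_N+C(\varepsilon_N+\mu_N).$$
Put $a_N=N^\sigma e_N$ in the first case and $a_N=N\mu_Ne_N$ in the second. Corollary 3.3 gives $a_{2N}\le\frac12a_N+C$ in both cases. Thus $a_N$ is bounded along the powers of two, and monotonicity of $e_k$ and $\mu_k$ extends the bound to all indices. ∎

This estimate holds whether or not the pattern settles. We now bound from below the energy used by a change of pattern. Call $k$ an *entry* of coordinate $i$ if $|x_i^{k-1}|\ge v>|x_i^k|$.

**Lemma 3.6.** *Assume (1.3). For every sufficiently large entry $k$ of coordinate $i$, there is $k'\in(k,2k]$ such that $|x_i^j|<v$ for $k\le j\le k'$ and*
$$E_k-E_{k'}\ge c\max\{k^{-\sigma/2},\,k^{-s}/t_k\}.$$

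*Proof.* Take $k$ so large that all steps from $x^{k-1}$ on are shorter than $v/8$. By symmetry we may assume $x_i^k\in(7v/8,v)$, so that $w_i^k<0$. Let $k'\le\infty$ be the first later index with $x_i^{k'}\le v/4$. Lemma 3.2(iii), (3.1) and induction show that, for $k\le j<k'$,
$$0<x_i^{j+1}<x_i^j<v,\qquad G_i^j\ge\delta,\qquad|w_i^{j+1}|=r_j|w_i^j|+t_jG_i^j.\tag{3.4}$$

By (3.2), each of these steps dissipates at least $\eta\delta^2h_j$. Since $\sum_{j=k}^{2k-1}h_j\to\infty$, we get $k'\le2k$ for large $k$. Moreover, $v/2\le x_i^k-x_i^{k'}\le C\sum_{j=k}^{k'-1}t_j$. Hence
$$E_k-E_{k'}\ge\eta\delta^2t_{2k}\sum_{j=k}^{k'-1}t_j\ge ck^{-\sigma/2}.$$

For the second bound, (3.4) gives $(w_i^{j+1})^2-r_j^2(w_i^j)^2\ge\delta(x_i^j-x_i^{j+1})$. Summing and using (3.2), we obtain
$$(w_i^j)^2\ge\delta(x_i^k-x_i^j)-2e_k.$$
Since $e_k\to0$, we have $K_j\ge c$ at every $j\in[k,k')$ with $x_i^j\le5v/8$. At the first such index $x_i^j>v/2$, so there are at least $c/t_k$ of them. By (1.3) and (3.2), each dissipates at least $ck^{-s}$. ∎

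**Theorem 3.7.** *Under (1.3),*
$$J(N)=\begin{cases}O(1)&\text{if }\Gamma<0,\\O(\log N)&\text{if }\Gamma=0,\\O(N^\Gamma)&\text{if }\Gamma>0.\end{cases}$$
*Moreover, $J$ is bounded whenever $e_k=O(k^{-q})$ for some $q>\sigma/2$.*

*Proof.* Since the steps tend to zero, $d_i^k$ eventually cannot jump between $2$ and $3$. From then on, every second change of $d_i^k$ is an entry.

The intervals $[k,k')$ attached to different entries of one coordinate are disjoint. By Lemma 3.6, for large $N$ the number of entries in $[N,2N)$ is therefore at most
$$Ce_N\min\{N^{\sigma/2},\,N^st_N\}.\tag{3.5}$$
Summing over the powers of two proves the last assertion. By Theorem 3.5, this also settles the case $\sigma\le1/2$, in which $\Gamma<0$.

For $\sigma>1/2$, insert $e_N\le C/(N\mu_N)$ and $\mu_N\ge\mu_0N^{-\sigma}$ in (3.5). The resulting bound is
$$C\min\{N^{3\sigma/2-1},\,N^{s+\sigma/2-1}\}=CN^\Gamma.$$
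Summing again over the powers of two completes the proof. ∎

**Theorem 3.8.** *Suppose that $J$ is bounded, and let $d$ be the final pattern. Then $\operatorname{sign}(x^k)$ is eventually constant, and $0\le\mathcal F(x^k)-m_d\le e_k$ for large $k$. Every accumulation point of $x^k$ lies in $\Omega_d$, is a lifted stationary point of (1.1), and is a local minimizer of (1.2). If $\Omega_d$ is a singleton, the whole sequence converges.*

*Proof.* The coordinates with $d_i\ne1$ eventually have constant sign. Let $d_i=1$. As observed in [1], two consecutive zeros persist. Indeed, if $x_i^{k-1}=x_i^k=0$, then $x_i^{k+1}=-h_kG_i^k$, and Lemma 3.2(iii) forces $x_i^{k+1}=0$.

If $x_i^k$ were not eventually zero, one of any two consecutive late steps would thus have $|G_i^k|\ge\delta$. Then $\sum h_k\|G^k\|^2=\infty$, contrary to (3.2). So the signs are eventually constant.

For large $k$ we have $\zeta=m_d\le\mathcal F^d(x^k)=\mathcal F(x^k)\le E_k$. This gives the stated bound, and it places every accumulation point $\bar x$ in $\Omega_d\cap P_d$.

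Finally, $\Phi^d$ is constant on the points near $\bar x$ with the same support, so $\bar x$ minimizes $f$ among those that are feasible. Every other nearby point has a larger support, which costs at least $\lambda$ in (1.2). Hence $\bar x$ is a local minimizer of (1.2). ∎

The experiments in [1] use $\sigma=0.9$, which lies above the threshold. The next theorem shows that no margin is needed there for the $l_1$ loss, even if the minimizers are not isolated.

**Theorem 3.9.** *Let $f$ be polyhedral, $\sigma\in(0,1)$ and $r_k\in[0,1]$. Then $e_k=O(k^{-q})$ for every $q<\sigma$, and $J$ is bounded.*

*Proof.* It suffices to prove the implication
$$\mu_k=O(k^{-b})\ \text{ and }\ 0<q<b\le\sigma\quad\Longrightarrow\quad e_k=O(k^{-q}).\tag{3.6}$$
Indeed, Corollary 3.3 provides $b=\min\{\sigma,1/2\}$ at the start, and $b=\min\{\sigma,(1+q)/2\}$ once $e_k=O(k^{-q})$. Finitely many repetitions reach any $q<\sigma$, and Theorem 3.7 then applies.

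*(a) Steps with a small residual.* Call step $k$ *soft* if $\|G^k\|\le\rho$, with $\rho$ from Lemma 2.2, and *hard* otherwise. Let step $k$ be soft, put $d=d^k$, and let $\pi$ be the projection of $x^{k+1}$ onto $\Omega_d$.

Inequality (3.3) with $z=\pi$ and Lemma 2.2 give $\|x^{k+1}-\pi\|\le C\mu_k$. Using (3.3) again, we get $U_{k+1}\le m_d+C\mu_k$ and
$$\langle G^k,z-\pi\rangle\le C\mu_k\qquad(z\in\Omega_d).\tag{3.7}$$
Also, $U_{k+1}\ge\mathcal F(x^k)-C\|x^{k+1}-x^k\|$ and $\mathcal F(x^k)\ge m_d$. Hence
$$|U_{k+1}-m_{d^k}|\le C(\mu_k+t_k\|w^{k+1}\|).\tag{3.8}$$
Since $E_k\to\zeta$ and there are finitely many values $m_d$, we conclude:

$(*)$ If $k$ is large, step $k$ is soft and $K_{k+1}$ is small enough, then $m_{d^k}=\zeta$.

*(b) Dissipation over a window.* Call $N$ *regular* if step $N-1$ is soft, $m_{d^{N-1}}=\zeta$ and $e_N\ge N^{-q}$. Let $R>0$ bound the diameter of $\{x^k\}$, and put
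$$\omega=\sqrt{2e_N},\qquad t_*=\sqrt{\mu_0/L}\,(2N)^{-\sigma/2},\qquad T_N=\lceil4R/(t_*\omega)\rceil.$$
For regular $N$ we have $T_N=O(N^{(\sigma+q)/2})=o(N)$. Also $t_k\ge t_*$ for $k\le2N$. We claim that, for all large regular $N$,
$$e_N-e_{N+T_N}\ge c\,t_*\omega.\tag{3.9}$$

Suppose instead that the left side is $o(t_*\omega)$ along a sequence of regular $N\to\infty$. Put $\hat\mu=N^{-b}$. Then
$$\omega\to0,\qquad\hat\mu\log N=o(\omega^2),\qquad t_{N-1}=o(\omega).$$
By (3.8), $\|w^N\|/\omega\to1$. Passing to a subsequence, we may assume that $w^N/\omega$ tends to a unit vector $\bar w$.

For each $d$, write $\Omega_d=\{x:\langle p_j,x\rangle\le b_j\text{ for all }j\}$ with finitely many inequalities, and define
$$\psi_d(x)=\min_{j:\,\langle p_j,\bar w\rangle>0}\frac{b_j-\langle p_j,x\rangle}{\langle p_j,\bar w\rangle}.$$
The index set is nonempty because $\Omega_d$ is bounded. The function $\psi_d$ is Lipschitz and satisfies $\psi_d(x+\tau\bar w)=\psi_d(x)-\tau$. For $\pi\in\Omega_d$ we have $\psi_d(\pi)\ge0$ and $\pi+\psi_d(\pi)\bar w\in\Omega_d$.

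Insert this point in (3.7), and recall that $\|G^k\|\le\rho$ and $\|x^{k+1}-\pi\|\le C\hat\mu$. At every soft step $k\ge N$ we obtain
$$\langle G^k,\bar w\rangle\le\frac{C\hat\mu}{\hat\mu+|\psi_{d^k}(x^{k+1})|}.\tag{3.10}$$

Fix $\epsilon\in(0,1/2)$ with $\epsilon\operatorname{Lip}(\psi_d)\le1/2$ for all $d$. Let $M$ be the first index after $N$ with $\|w^M/\omega-\bar w\|>\epsilon$. Then $M\le N+T_N$, since otherwise $\langle x^{N+T_N}-x^N,\bar w\rangle\ge T_Nt_*\omega/2>R$.

We estimate the changes of $w^k$ over $N\le k<M$. In this range $\|w^k\|\ge\omega/2$, so (3.2) gives
$$\sum(1-r_k)\|w^k\|+\sum_{\text{hard}}t_k\|G^k\|\le\Big(\frac4\omega+\frac1{\eta\rho t_*}\Big)(e_N-e_{N+T_N})=o(\omega).\tag{3.11}$$

For $N\le k\le M-2$ and every $d$, the difference $\psi_d(x^k)-\psi_d(x^{k+1})$ lies between $\frac12t_k\omega$ and $\frac32t_k\omega$. The function $\tau\mapsto\hat\mu/(\hat\mu+|\tau|)$ has total variation $2$, and its integral over a fixed bounded interval is $O(\hat\mu\log N)$. Comparing a Riemann sum with this integral gives
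$$\sum_{k=N}^{M-2}\frac{t_k\hat\mu}{\hat\mu+|\psi_d(x^{k+1})|}\le\frac2\omega\big(C\hat\mu\log N+3t_N\omega\big)=o(\omega).$$
If step $M-1$ is soft, then $t_{M-1}\|G^{M-1}\|=o(\omega)$ as well. Summing over the finitely many $d$, and using (3.1), (3.10) and (3.11), we find
$$\langle w^k,\bar w\rangle\ge(1-o(1))\,\omega\qquad\text{uniformly for }N\le k\le M.\tag{3.12}$$

Let $j\in[N,M]$ be the largest index for which step $j-1$ is soft. By (3.11), $\|w^M-w^j\|=o(\omega)$. We also have $\|w^j\|\le2\omega$: this follows from the choice of $M$ if $j<M$, and from (3.1) if $j=M$. Thus $(*)$ applies, and (3.8) gives
$$K_j\le e_j+o(\omega^2)\le\tfrac12(1+o(1))\,\omega^2.$$
Together with (3.12), this forces $w^j/\omega\to\bar w$. Hence $w^M/\omega\to\bar w$, which contradicts the choice of $M$. This proves (3.9).

*(c) Proof of (3.6).* Since $T_N\le C/(t_*\omega)$, inequality (3.9) implies
$$e_{N+T_N}\le e_N\exp(-cT_NN^{-\sigma})$$
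for all large regular $N$.

Suppose that $e_{3N}\ge N^{-q}$ for some large $N$. By Lemma 3.4 and $(*)$, at least half of the indices in $(N,2N]$ are regular. Cover them from left to right by disjoint windows $[j,j+T_j)$ with $j$ regular. These windows end before $3N$ and have total length at least $N/2$. Therefore $e_{3N}\le e_0\exp(-cN^{1-\sigma})<N^{-q}$, a contradiction. ∎

For general losses, infinitely many changes require a stationary point on the boundary of a cell.

**Theorem 3.10.** *Let $\sigma\in(0,1)$ and $r_k\in[0,1]$. If no lifted stationary point has a coordinate of modulus $v$, then $J$ is bounded.*

*Proof.* By Lemma 3.4, there is a subsequence along which $K_{k+1}+\|G^k\|\to0$, $d^k=d$ and $x^k\to\bar x$. By (3.3), $\bar x\in\Omega_d\cap P_d$. Moreover, $\zeta=\lim E_{k+1}=\mathcal F(\bar x)=m_d$.

The connected set $\Omega_d$ meets $P_d$ and, by hypothesis, misses its boundary. So the closed $2\epsilon$-neighbourhood of $\Omega_d$ lies in the interior of $P_d$ for some $\epsilon>0$. By compactness, $\mathcal F=\mathcal F^d\ge\zeta+c$ on the shell
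$$\{x\in\mathcal X:\epsilon\le\operatorname{dist}(x,\Omega_d)\le2\epsilon\}.$$
Late iterates avoid this shell because $\mathcal F(x^k)\le E_k\to\zeta$, and they cannot jump over it because the steps tend to zero. Hence they remain within $\epsilon$ of $\Omega_d$, where the pattern is $d$. ∎

## 4. An example with infinitely many sign changes

**Example 4.1.** Let $n=1$, $\mathcal X=\mathbb R$, $v=1$, $\lambda=2$ and $p>2$. Let $f$ be the even convex function with $f(0)=0$ and
$$f'(x)=\min\{1,(x-2)_+^{p-1}\}\qquad(x\ge0).$$
Thus $f(x)=(|x|-2)_+^p/p$ on $[-3,3]$, and both assumptions hold with $L_f=1$. Take
$$\tilde f(x,\mu)=f(x)-\mu,\qquad\kappa=\tilde L=1,\qquad L=2,\qquad\mu_0=\bar\mu=1/p,\qquad x^0=5/2.$$

Here $U_k=\mathcal F(x^k)$. For every $\alpha$ and every choice of the $r_k$, Lemma 3.2 and the inclusion in its proof give $|x^k|\le5/2$, $K_k\le3$ and $|G^k|\le5$.

Fix $s<\infty$ with $\Gamma>0$, and fix $\gamma\in(0,\Gamma)$. Put
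$$\chi=\min\{s,\sigma\}-\sigma/2,\qquad q=\chi-\gamma.$$
Then $1-\sigma<q<\chi\le\sigma/2$. Choose $p$ so large that
$$q(1-2/p)>1-\sigma.\tag{4.1}$$

A *passage* starting at an index $k$ with $x^k>2$ is the following choice of coefficients. Set $r_k=0$, and set $r_j=1-j^{-s}$ for $k<j<k'$, where $k'$ is the first later index with $x^{k'}\le0$ and $|w^{k'}|\le10t_k$. Passages from $x^k<-2$ are defined symmetrically.

**Lemma 4.2.** *Consider the prescribed schedule, or Step 3 with $\alpha\ge1$. There are $k_*$ and $C_1$, independent of $\alpha$ and of the earlier coefficients, with the following property. Suppose that a passage starts at $k\ge k_*$, with $\mu_k\le2\mu_0k^{-\sigma}$ and $f(x^k)\ge k^{-q}$. Then it ends on the opposite side of $[-2,2]$, and*
$$k'-k\le C_1k^{\sigma/2+q},\qquad f(x^{k'})\ge f(x^k)-C_1k^{-\chi}.$$
*If $s\ge2$, the test in Step 3 fails at least once during the passage.*

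*Proof.* Let $x^k>2$, $\epsilon=f(x^k)$ and $k''=\min\{k',2k\}$. We consider the steps $k\le j<k''$ and write $\Delta_j=x^{j+1}-x^j$. On this range $t_j\asymp k^{-\sigma/2}$ and $|\Delta_j|\le Ct_k$. For large $k$ it follows that $G^j\ge0$ when $x^{j+1}>0$, and $G^j\le0$ when $x^{j+1}<0$.

*The motion is strictly decreasing.* First, $w^{k+1}=-t_kf'(x^k)<0$. Suppose that $j>k$ and $w^j<0$. If $x^j>0$, then $w^{j+1}\ge0$ would give $x^{j+1}>0$ and hence $G^j\ge0$, contradicting (3.1). If $x^j\le0$, then $w^j<-10t_k$ and $r_j\ge1/2$, so again $w^{j+1}<0$.

Consequently $\sum|\Delta_j|\le5$, and
$$\sum_{k<j<k''}(1-r_j)|w^j|\le Ck^{\sigma/2-s}\le Ck^{-\chi}.\tag{4.2}$$
Now sum $t_jG^j=r_jw^j-w^{j+1}$ separately over the steps with $x^{j+1}>0$ and over those with $x^{j+1}<0$. At most one step has $x^{j+1}=0$, so (4.2) gives
$$\sum t_j|G^j|\le C.\tag{4.3}$$

*Little energy is lost.* Squaring $r_jw^j=w^{j+1}+t_jG^j$ gives the identity
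$$\mathcal F(x^j)+r_j^2K_j-E_{j+1}=\tfrac12h_j(G^j)^2+\big[G^j\Delta_j-\mathcal F(x^{j+1})+\mathcal F(x^j)\big].$$
By (4.3), the first terms on the right sum to at most $Ct_k$. The part of the bracket due to $f$ is at most
$$(p-1)|\Delta_j|\big(|\Delta_j|+h_j|G^j|\big)\le Ct_k|\Delta_j|.$$
The part due to $\Phi$ vanishes unless $[x^{j+1},x^j]$ contains $0$ or $\pm1$. This happens for at most six steps, and each contributes at most $Ct_k$. By (4.2), the terms $(1-r_j^2)K_j$ with $j>k$ sum to at most $Ck^{-\chi}$.

Since $r_k=0$ and $t_k\le Ck^{-\chi}$, we obtain
$$E_j\ge2+\epsilon-Ck^{-\chi}\ge2+\epsilon/2\qquad(k<j\le k'').\tag{4.4}$$

*The passage is short.* By (4.4), each step has $K_{j+1}\ge\epsilon/4$ or $f(x^{j+1})\ge\epsilon/4$. Since $\sum|\Delta_j|\le5$, there are at most $Ck^{\sigma/2}/\sqrt\epsilon$ steps of the first kind. In a step of the second kind, $G^j=f'(y^j)$ and
$$\epsilon/4\le|f'(x^{j+1})|\le\big(1+(p-1)h_j\big)|G^j|\le2|G^j|.$$
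By (4.3), there are at most $Ck^{\sigma/2}/\epsilon$ such steps. Thus $k''-k\le Ck^{\sigma/2+q}<k$, and so $k''=k'$.

As $K_{k'}\le50t_k^2$, inequality (4.4) gives $\mathcal F(x^{k'})\ge2+\epsilon-Ck^{-\chi}>2$. Hence $x^{k'}<-2$, and the bound on $f(x^{k'})$ follows.

*The test fails.* At some step of the passage, $x^j$, $y^j$ and $x^{j+1}$ all lie in $(1,2)$. There $G^j=0$ and $U_{j+1}=U_j$. If $s\ge2$ and $k$ is large, then
$$H_j-H_{j+1}=\tfrac12(1-r_j^2r_{j+1}^2)K_j\le Cj^{-2}<\alpha\mu_j^2.\qquad∎$$

**Theorem 4.3.** *Let $s<\infty$ and $0<\gamma<\Gamma$. In Example 4.1, with $p$ as in (4.1) and the prescribed schedule, there are coefficients $r_k\in\{0,1-k^{-s}\}$ such that*
$$J(N)\ge N^\gamma\quad\text{for all large }N.$$
*If $s\ge2$, the same holds for the adaptive rule of Step 3, for every sufficiently large $\alpha$. In particular, when $\sigma>2/3$, every exponent $\gamma<3\sigma/2-1$ is reached by a run of the algorithm of [1] with all $r_k<1$.*

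*Proof.* Let $k_i=\lceil i^{1/\gamma}\rceil$, so that $k_{i+1}-k_i\sim\gamma^{-1}k_i^{1-\gamma}$. We start a passage at each $k_i$ with $i\ge i_0$, and take $r_j=0$ at all other iterations. Fix $A\ge1$ with $Aq/\gamma>C_1+1$. For $i_0$ large, we show by induction that
$$f(x^{k_i})\ge Ak_i^{-q},\qquad\mu_{k_i}\le2\mu_0k_i^{-\sigma}.\tag{4.5}$$

Outside the passages, $\xi_j=|x^j|-2\in(0,1/2]$ satisfies
$$\xi_{j+1}=\xi_j-h_j\xi_j^{p-1}.\tag{4.6}$$
This map is increasing in $\xi_j$. By convexity, one such step lowers $f$ by at most $h_j(pf(x^j))^{2-2/p}$.

*Induction step.* Assume (4.5), and write $k=k_i$. By Lemma 4.2, the passage lasts $O(k^{\sigma/2+q})$ iterations. This is $o(k^{1-\gamma})$ because $\sigma/2+\chi<1$, so the passage ends before $k_{i+1}$. At its end, $f\ge Ak^{-q}-C_1k^{-\chi}>0$.

Compare the following steps with the orbit of (4.6) that starts at exactly this height and uses the same stepsizes. By (4.1), up to time $k_{i+1}$ that orbit loses at most
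$$Ck^{1-\gamma}k^{-\sigma}(Ak^{-q})^{2-2/p}=CA^{2-2/p}\,k^{-\chi}\,k^{1-\sigma-q(1-2/p)}=o(k^{-\chi}).$$
On the other hand, $Ak_i^{-q}-Ak_{i+1}^{-q}\sim(Aq/\gamma)k^{-\chi}$. This proves the first inequality of (4.5) for $i+1$.

The second inequality is automatic for the prescribed schedule. For the adaptive rule with $s\ge2$, the test fails during the passage, so $\mu_{k_{i+1}}\le\mu_0k_i^{-\sigma}\le2\mu_0k_{i+1}^{-\sigma}$. All lower bounds imposed on $i_0$ so far are independent of $\alpha\ge1$.

*Base case.* Under the prescribed schedule, (4.6) gives $\xi_{j+1}^{2-p}\le\xi_j^{2-p}+Ch_j$. Up to the first passage we therefore have $f(x^k)\ge ck^{-(1-\sigma)p/(p-2)}$. By (4.1), this yields (4.5) at $i_0$ when $i_0$ is large.

For the adaptive rule, take any $\alpha\ge1$ with $\alpha\mu_0^2k_{i_0}^{-2\sigma}>E_0$. The first $k_{i_0}$ tests then fail, so the same base case applies.

Each passage changes the pattern twice, and $N^\gamma-O(1)$ passages are completed by iteration $N$. This proves the bound on $J$. The last assertion is the case $s=2$. ∎

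**Remark 3.** In these runs every point of $[-2,2]$ is an accumulation point. This includes the points with $0<|x|<1$, which are not lifted stationary. The iterates pass arbitrarily close to the global minimizer $0$ and leave it every time, so $\mathcal F(x^k)$ does not converge.

## 5. Conclusion

For $\sigma<2/3$, SPGE identifies the signs and the support in finitely many iterations over its entire range of extrapolation. For $\sigma>2/3$ this can fail, and the worst-case growth exponent of the number of pattern changes is exactly $3\sigma/2-1$. Finite identification is restored by a margin $ak^{-s}$ with $s<1-\sigma/2$, by a polyhedral loss, or by the absence of lifted stationary points with a coordinate of modulus $v$.

Two cases remain undecided. When $\Gamma=0$, which includes $\sigma=2/3$ without a margin, we obtain only $J(N)=O(\log N)$. For margins with $s<2$, sharpness of $\Gamma$ is proved for the prescribed schedule only.
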